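# Average Convergence Rate and Hitting Time of the (1+1) EA on Separable Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reciprocal of the asymptotic average convergence rate $R_\infty$ of an evolutionary algorithm is a lower bound on its worst-case expected hitting time. On OneMax the two differ by a factor of about $\ln n$. This paper asks whether a separable function can produce a larger factor. For the (1+1) EA with mutation rate $c/n$, on any function with a unique optimum that is a sum over disjoint blocks of bounded length, the expected hitting time is at most $(1+o(1))\ln n/R_\infty$. The blocks may have plateaus, local optima and arbitrary real values. Equality holds when the blocks are identical. The result extends Witt's tight bound for linear functions, and it gives the leading constants for royal road and concatenated trap functions.

## I. Introduction

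An evolutionary algorithm (EA) can be judged by how fast its error decays or by how long it takes to find an optimum. He and Lin [1] measure the former by the average convergence rate
$$R(t)=1-\left(\frac{f_{\rm opt}-f_t}{f_{\rm opt}-f_0}\right)^{1/t},$$
where $f_t$ is the mean fitness in generation $t$. Under random initialization, $R(t)$ tends to $R_\infty=1-\rho(\mathbf Q)$, where $\mathbf Q$ is the transition submatrix on the non-optimal states and $\rho$ is the spectral radius. They also prove
$$1/R_\infty\le\|\mathbf m\|_\infty, \tag{1}$$
where $\|\mathbf m\|_\infty$ is the largest expected hitting time over all initial states. In their example, onebit mutation on OneMax, the two sides are $n$ and $n(1+\frac12+\dots+\frac1n)$.

The logarithmic factor arises because OneMax has many parts, all of which must be solved. In other separable functions the parts interfere more strongly. A gain in one block can pay for damage in others, and a damaged block may fall onto a plateau or into a local optimum. Can this interference make the factor larger than $\ln n$?

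Earlier work falls into two groups. The first concerns the rate. Expressions and bounds for the error are derived in [2], [3], and continuous optimization is treated in [4]. The second concerns the hitting time of the (1+1) EA. On linear functions it is $O(n\log n)$ [5], [6], and Witt [7] determined it as $(1+o(1))\frac{e^c}{c}n\ln n$. The closest work on separable functions is by Doerr, Sudholt and Witt [8]. They bound the overhead over the hardest subfunction by $O(\log k)$ for $k$ Boolean subfunctions, and by $O(s\log n)$ for weighted subfunctions with non-negative integer values below $s=o(\sqrt{\log n})$. Their blocks may be long, but the values are restricted and no leading constant is obtained. For royal road functions the order of the hitting time is known [8], [9]. Sums of two transformed linear functions are treated in [10], and exact constants for plateaus that are solved in sequence are found in [11].

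The present paper shows that, for blocks of bounded length and a unique optimum,
$$1\le R_\infty\|\mathbf m\|_\infty\le(1+o(1))\ln n .$$
The upper bound is attained by every concatenation of copies of one block. Section II defines the setting. Section III determines the order of the rate. Section IV proves the sharp bounds. Section V relates them to known benchmarks, and Section VI concludes.

## II. Definition and Calculation

Fix an integer $b\ge1$ and a real number $c>0$. Split $x\in\{0,1\}^n$ into disjoint blocks $x_1,\dots,x_k$ of lengths $b_i\le b$. A non-constant function is called *separable* here if
$$f(x)=\sum_{i=1}^k g_i(x_i)$$
for some real-valued functions $g_i$. The *error* of block $i$ in state $u$ is $e_i(u)=\max g_i-g_i(u)$, and $e(x)=\sum_i e_i(x_i)=f_{\rm opt}-f(x)$. A block with positive error is *defective*, and $D(x)$ counts the defective blocks.

The (1+1) EA maximizes $f$ as follows. It flips each bit of the parent $\Phi_t$ independently with probability $p=c/n$, and accepts the child if its fitness is not smaller. Let $\tau$ be the first generation with an optimal parent. Write $H$ for the Hamming distance, and put
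$$q=\frac p{1-p},\qquad a=(1-p)^n .$$
Mutation turns $x$ into $z$ with probability $aq^{H(x,z)}$, and $a\to e^{-c}$.

**Definition 1.** The *jump size* $r$ is the least integer with the following property: in every block, every state can be led to an optimal state by moves that each flip at most $r$ bits and do not increase the error. Thus $1\le r\le b$.

**Definition 2.** Suppose that $f$ has a unique optimum. A *defect* is a string with exactly one defective block. Let $\mathbf Q_1$ be the matrix indexed by defects whose entry at $(y,z)$ is $\mathbf Q(y,z)$ if $e(y)=e(z)$, and $0$ otherwise. The *single-defect rate* is $R_1=1-\rho(\mathbf Q_1)$.

The matrix $\mathbf Q_1$ is symmetric and has order less than $2^bn$, so $R_1$ is easy to calculate. The spectral radius of a non-negative matrix is monotone in its entries, so $R_\infty\le R_1$. Theorem 2 shows that the two rates are asymptotically equal.

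Throughout, $C$ denotes positive constants that may change from line to line. Unless stated otherwise, they depend only on $b$, $c$ and an accuracy parameter $\eta$, and $n$ is large in terms of these. In particular, the bounds are uniform in $f$. Standard facts on non-negative matrices are taken from [12].

## III. Analysis for Separable Functions

Consider one generation with parent $x$, and let $x'$ be the survivor. For a function $U$, write $\Delta U=U(x)-U(x')$. A block is *hit* if one of its bits is flipped. It *improves* if its error is smaller in the child, whether or not the child is accepted. Define
$$\iota_i(u)=\sum_{v:\,e_i(v)<e_i(u)}q^{H(u,v)},\qquad (\mathbf L_i\varphi)(u)=\sum_{v:\,e_i(v)=e_i(u)}q^{H(u,v)}\big(\varphi(u)-\varphi(v)\big).$$
Then $\iota_i\le2^bq$. The form $\varphi^T\mathbf L_i\varphi$ is the sum of $q^{H(u,v)}(\varphi(u)-\varphi(v))^2$ over unordered pairs of states with equal error. Put
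$$I(x)=\sum_i\iota_i(x_i),\qquad A(x)=I(x)+q^rD(x).$$
Both are at most $C$.

Let $Z$ be the number of hit blocks. Given the mutation in at most two blocks, the conditional mean of $Z^2$ is at most $C$. Hence for $i\ne j$,
$$\mathrm E[Z^2;\ i\text{ improves}]\le C\iota_i(x_i),\qquad \mathrm E[Z^2;\ i\text{ improves},\ j\text{ is hit}]\le C\iota_i(x_i)/n. \tag{2}$$

Let $N$ be the event that no block improves. On $N$, the child is accepted exactly when every block keeps its error. So for any functions $\varphi_i$ on block states,
$$\mathrm E[\Delta\varphi_i;N]=\alpha_i\,(\mathbf L_i\varphi_i)(x_i),\qquad \alpha_i=(1-p)^{b_i}\prod_{j\ne i}\Pr(j\text{ keeps its error})\in[a,1]. \tag{3}$$
For any set $J$ of blocks we have $(\sum_J\Delta\varphi_i)^2\le Z\sum_J(\Delta\varphi_i)^2$, and therefore
$$\mathrm E\Big[\Big(\sum_{i\in J}\Delta\varphi_i\Big)^2;N\Big]\le C\sum_{i\in J}\varphi_i^T\mathbf L_i\varphi_i. \tag{4}$$

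The first lemma controls the number of improvements. It writes the error as a linear function of threshold indicators and applies the weights of Witt [7] to them. The weights and the comparison made with them are his.

**Lemma 1.** There is a function $G(x)=\sum_iG_i(x_i)$ with $\mathrm E\Delta G\ge I$. Here $G_i(u)$ depends only on $e_i(u)$, is $0$ if $e_i(u)=0$, and lies in $[1,C]$ otherwise.

*Proof.* A *gap* is an interval between two consecutive error values of one block. It is *open* if the error of that block is at least its upper end. Then $e(x)$ is the total length of the open gaps. Order all gaps by length, $w_1\le w_2\le\cdots$. There are at most $2^bn$ of them. Put
$$\gamma_j=(1+2bp/a)^{j-1},\qquad z_1=1,\qquad z_j=\min\{\gamma_j,\ z_{j-1}w_j/w_{j-1}\}.$$
The $z_j$ are non-decreasing and lie in $[1,C]$, and $z_j/w_j$ is non-increasing. Let $G_0$ be the sum of $z_j$ over the open gaps. On $N$ we have $\Delta G_0=0$.

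Let $B_j$ be the event that $j$ is the largest index of a gap closed by the mutation. Let $s\le j$ be the largest index with $z_s=\gamma_s$. Then $z_l/w_l$ is constant for $s\le l\le j$. If $B_j$ occurs and the child is accepted,
$$\sum_{l\text{ closed}}z_l\ \ge\ \frac{z_j}{w_j}\sum_{l\text{ closed}}w_l\ \ge\ \frac{z_j}{w_j}\sum_{l\text{ opened}}w_l\ \ge\sum_{l\text{ opened},\ l\ge s}z_l .$$
So $\Delta G_0\ge-\sum_{l\text{ opened},\,l<s}z_l$. The block containing gap $j$ opens no gap. If no other block is hit, the child is accepted and $\Delta G_0\ge z_j$.

The event $B_j$ imposes one condition on each block, and each of the other blocks meets its condition when it is not hit. Given $B_j$, each other block is therefore hit with probability at most $bp$, and none is hit with probability at least $a$. Hence
$$\mathrm E[\Delta G_0\mid B_j]\ge az_j-bp\sum_{l<s}\gamma_l\ge az_j-\frac a2\gamma_s\ge\frac a2 .$$
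The events $B_j$ are disjoint and have total probability at least $aI$. Take $G=2G_0/a^2$. ∎

The second lemma adds the progress made on plateaus. Put $S_t=\sum_{s<t}A(\Phi_s)$ and $S=\lim_t S_t$.

**Lemma 2.** There is a function $W$ with $D\le W\le CD$ and $|\Delta W|\le CZ$ such that
$$\mathrm E\Delta W\ge A,\qquad \mathrm E(\Delta W)^2\le CA. \tag{5}$$
For each fixed $\beta>0$, all $n$ large in terms of $\beta$, and every initialization,
$$\mathrm E\,e^{\beta S/n}\le e^{C\beta}. \tag{6}$$

*Proof.* Let $\mathbf M_i=\mathbf L_i+\operatorname{diag}(\iota_i)$, restricted to the non-optimal states of block $i$. From each such state $u$ there is a simple path of constant error, with steps of at most $r$ flips, that ends in a state with $\iota_i\ge q^r$. The Cauchy–Schwarz inequality along this path gives $\varphi(u)^2\le2^bq^{-r}\varphi^T\mathbf M_i\varphi$ for every $\varphi$. So the eigenvalues of $\mathbf M_i$ are at least $4^{-b}q^r$.

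A symmetric positive definite matrix with non-positive off-diagonal entries has a non-negative inverse. Hence $h_i=q^r\mathbf M_i^{-1}\mathbf 1$ satisfies
$$0\le h_i\le8^b,\qquad \mathbf L_ih_i=q^r-\iota_ih_i,\qquad h_i^T\mathbf L_ih_i\le Cq^r .$$
Set $h_i=0$ on optimal states and $h(x)=\sum_ih_i(x_i)$. By (2) and (3), $\mathrm E\Delta h\ge aq^rD-CI$. Thus $W=C_0G+h/a$ satisfies the first inequality of (5) for a large constant $C_0$. The second follows from (2) outside $N$. On $N$ it follows from (4), applied to the defective blocks, because $\Delta G=0$ there.

Since $|\Delta W|\le Cn$, Taylor's formula and (5) give, for large $n$,
$$\mathrm E\,e^{-2\beta\Delta W/n}\le1-2\beta A/n+C_\beta A/n^2\le e^{-\beta A/n}.$$
So $\exp\big((2\beta W(\Phi_t)+\beta S_t)/n\big)$ is a supermartingale. This proves (6). ∎

**Theorem 1.** For every separable function,

1. $R_\infty=\Theta(n^{-r})$. If the optimum is unique, also $R_1=\Theta(n^{-r})$.
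2. $\|\mathbf m\|_\infty=O(\ln n/R_\infty)$.

*Proof.* By Lemma 2, $\mathrm EW(x')\le(1-q^r/C)W(x)$. As in multiplicative drift analysis [13], this gives $\Pr(\tau>t)\le Cn(1-q^r/C)^t$ for every start. Summing the minimum of this bound and $1$ gives $\|\mathbf m\|_\infty=O(q^{-r}\ln n)$. The row sums of $\mathbf Q^t$ are the probabilities $\Pr(\tau>t)$, so Gelfand's formula gives $R_\infty\ge q^r/C$.

By the minimality of $r$, some block $i$ has a state from which non-worsening moves of fewer than $r$ flips reach no optimal state. Among the states they do reach, let $\mathcal U$ consist of those with the least error. Consider the strings with $x_i\in\mathcal U$ and all other blocks optimal. Leaving this set requires at least $r$ flips in block $i$. The corresponding principal submatrix of $\mathbf Q$ thus has row sums at least $1-2^bp^r$, so $R_\infty\le2^bp^r$. For a unique optimum it is also a principal submatrix of $\mathbf Q_1$, so $R_1\le2^bp^r$. Both conclusions follow. ∎

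## IV. Sharp Bounds

In this section $f$ has a unique optimum. The plan is to solve the problem for a single defect and add up the solutions. Interference then changes the decay per generation by $O(A/n)$, and (6) bounds its total effect.

For a defective block $i$ of $x$, let $y_i$ be the defect that agrees with $x$ on that block, and write $\iota(y_i)=\iota_i(x_i)$. A function $\varphi\ge0$ on defects is extended to all strings by $\varphi(x)=\sum_i\varphi_i(x_i)$. Here $\varphi_i(x_i)=\varphi(y_i)$ for defective blocks, and optimal blocks contribute $0$.

Call block $i$ *marked* if $\varphi_i(x_i)>0$. Define
$$\delta=\sum_{i\text{ marked}}\Delta\varphi_i-\mathbb 1\{\text{a marked block improves}\}\sum_{i\text{ unmarked}}\varphi_i(x_i'),\qquad d(x)=\mathrm E\delta .$$
Then $\Delta\varphi\le\delta\le\varphi(x)$. If all defective blocks are marked, then $\delta=\Delta\varphi$, because an optimal block can change only when another block improves.

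**Lemma 3.** Let $\omega\ge0$ be a function on defects. Suppose that $|\delta|\le Z\sum_j\omega(y_j)$ for every parent and every mutation, where $j$ runs over the defective blocks that are hit. Then, with all indices ranging over defective blocks,
$$\Big|d(x)-\sum_i\frac{\alpha_i}a\,d(y_i)\Big|\le\frac Cn\sum_{i\ne j}\iota(y_i)\big(\omega(y_i)+\omega(y_j)\big),\qquad 1\le\frac{\alpha_i}a\le1+\frac{C(D-1)}n .$$

*Proof.* An optimal block keeps its error only if it is not hit. So $\alpha_i/a\le(1-p)^{-b(D-1)}$, which gives the second claim.

By (3), the outcomes without an improvement contribute equally to $d(x)$ and to $\sum_i(\alpha_i/a)d(y_i)$. The other outcomes contribute at most $C\iota(y_i)\omega(y_i)$ in absolute value to $d(y_i)$. For these, the factor $\alpha_i/a$ may therefore be replaced by $1$ within the stated error.

Now apply the same bit flips to $x$ and to each $y_i$. If $i$ improves and no other defective block of $x$ is hit, then $\delta$ is the same for $x$ and $y_i$. These events are disjoint for different $i$.

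Let $E_{ij}$ be the event that $i$ improves and $j$ is hit. On the remaining outcomes, $|\delta|$ is at most $Z\sum_{i\ne j}\mathbb 1_{E_{ij}}(\omega(y_i)+\omega(y_j))$ for the parent $x$. It is at most $Z\sum_{j:\,j\ne i}\mathbb 1_{E_{ij}}\omega(y_i)$ for the parent $y_i$. Now use (2). ∎

The next lemma solves the single-defect problem. A defect may move to another block or split into several defects of smaller error, and there may be $\Theta(n)$ different errors. Nevertheless, a bounded potential achieves almost the full rate $R_1$.

**Lemma 4.** Let $0<\eta<1$ and $\lambda=(1-\eta)R_1$. There is a function $\varphi$ on defects with $1\le\varphi\le C$ such that, for every defect $y$,
$$\mathrm E\varphi(y')\le(1-\lambda)\varphi(y)-\iota(y). \tag{7}$$

*Proof.* A *level* is the set of all defects with a given error. We define $\varphi$ level by level, in increasing order of error. Let $\mu(y)$ be the largest value of $\varphi$ on defects of smaller error in the same block as $y$, or $0$ if there are none. Put
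$$\sigma(y)=q\sum_{z:\,e(z)<e(y)}\varphi(z),\qquad s=1+\mu+\sigma .$$
Restrict all vectors and matrices to the current level, and set
$$\varphi=\mathbf N(\iota s),\qquad \mathbf N=\big((1-\lambda)\mathbf I-\mathbf Q_1\big)^{-1}\ge0,$$
where $\iota s$ is the entrywise product.

*Step 1: the drift.* Suppose that $y'$ is not in the level of $y$. Then the defective block has improved, and every block of $y'$ has error less than $e(y)$. The improvement has probability at most $\iota(y)$. Independently of it, any given non-optimal state of another block appears in the child with probability at most $q$. So
$$\mathrm E\varphi(y')\le(\mathbf Q_1\varphi)(y)+\iota(y)\big(\mu(y)+\sigma(y)\big),$$
which is (7).

*Step 2: one block.* Let $\nu(y)=q^{H(y,x^*)}$, where $x^*$ is the optimum. Then $\nu\le\iota$. Write $\mathbf Q_1=\mathbf P+\mathbf K$, where $\mathbf P$ contains the entries between defects of the same block. The remaining entries are $\mathbf K(y,z)=a\nu(y)\nu(z)$.

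The matrix $\boldsymbol\Gamma=((1-\lambda)\mathbf I-\mathbf P)^{-1}$ satisfies $0\le\boldsymbol\Gamma\le\mathbf N$. It is symmetric and block diagonal, with blocks of order at most $2^b$, and its spectral norm is at most $1/(\eta R_1)$. The entry of $\kappa=(\mathbf I-\mathbf P)\mathbf 1$ at $y$ is the probability of an accepted improvement, so $a\iota\le\kappa\le\iota$. Since $\boldsymbol\Gamma\kappa=\mathbf 1+\lambda\boldsymbol\Gamma\mathbf 1$, we get
$$\mathbf 1\le\boldsymbol\Gamma\iota\le C\mathbf 1 .$$
In particular $\varphi\ge1$.

Let $\psi=\mathbf N\nu$. We have $\mathbf N=\boldsymbol\Gamma+\boldsymbol\Gamma\mathbf K\mathbf N$, and $\mathbf Kv\le(\nu^Tv)\iota$ for $v\ge0$. Within the level, $s$ is constant on the defects of each block. Therefore
$$\varphi\le C(s+\nu^T\varphi),\qquad \psi\le C(1+\nu^T\psi). \tag{8}$$

*Step 3: one level.* Since $(\mathbf I-\mathbf Q_1)\mathbf 1\ge a\nu$, we have $(\mathbf I-\mathbf Q_1)^{-1}\nu\le\mathbf 1/a$. Every eigenvalue $\xi$ of the symmetric matrix $\mathbf I-\mathbf Q_1$ is at least $R_1$, so $\xi-\lambda\ge\eta\xi$. Hence
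$$\nu^T\psi\le\eta^{-1}\nu^T(\mathbf I-\mathbf Q_1)^{-1}\nu\le\frac{2^bnq}{a\eta}\le C,$$
and $\psi\le C$ by (8). By symmetry,
$$\nu^T\varphi=\psi^T(\iota s)\le Cq\sum_{z\text{ in the level}}s(z)\le C(1+\sigma).$$
The last step uses that the level has at most $2^bn$ elements, that $\sigma$ is constant on it, and that $q\sum_z\mu(z)\le2^b\sigma$. Now (8) gives $\varphi\le C(1+\sigma+\mu)$.

*Step 4: all levels.* A block has at most $2^b$ error values, and $\sigma$ is non-decreasing in the error. Induction within each block removes $\mu$ and gives $\varphi\le C'(1+\sigma)$ for a constant $C'$. List all defects in non-decreasing order of error. By induction, the value of $\varphi$ on the $j$th defect is at most $C'(1+C'q)^{j-1}$. This is bounded, since $j\le2^bn$. ∎

**Theorem 2.** Let $f$ be separable with a unique optimum.

1. $R_\infty=(1-o(1))R_1$.
2. For every fixed $\eta>0$, every initialization and all $t\ge1$,
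$$R(t)\ge(1-\eta)R_\infty-C/t .$$
3. $\|\mathbf m\|_\infty\le(1+o(1))\ln n/R_\infty$.

*Proof.* Let $\eta<1/3$, and take $\lambda$ and $\varphi$ from Lemma 4. We construct potentials $V_1$ and $V_2$ with $D\le V_1\le CD$ and $e(x)\le V_2(x)\le Ce(x)$, each of which satisfies
$$\mathrm EV(x')\le\big(1-\lambda+C_2A(x)/n\big)V(x) \tag{9}$$
for a constant $C_2$. Note that $\lambda W\le CA$ by Theorem 1.

*The number of defects.* Lemma 3 with $\omega=\max\varphi$, together with (7), gives $\mathrm E\Delta\varphi\ge\lambda\varphi-CID/n$. By (5), $\mathrm E\Delta(W^2)\ge2WA-CA$. Put $V_1=\varphi+C_1W^2/n$ with a large constant $C_1$. Then
$$\mathrm E\Delta V_1\ge\lambda\varphi-CA/n\ge\lambda V_1-CAV_1/n .$$

*The error.* On defects put $\tilde\varphi(y)=e(y)\varphi(y)$, and let $T=\sum_i\iota(y_i)e(y_i)$. No block of $y'$ has error above $e(y)$, so (7) gives
$$\mathrm E\tilde\varphi(y')\le(1-\lambda)\tilde\varphi(y)-\iota(y)e(y).$$
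An accepted step does not increase the total error of the hit blocks. So Lemma 3 applies to $\tilde\varphi$ with $\omega(y)=e(y)\max\varphi$, and
$$\mathrm E\Delta\tilde\varphi\ge\lambda\tilde\varphi+T-C\big(DT+Ie(x)\big)/n. \tag{10}$$

We need a further potential to offset $DT/n$. Let $F_i(u)$ be the sum of the distinct values of $e_i$ that do not exceed $e_i(u)$. Then $e_i\le F_i\le2^be_i$, and an accepted improvement of block $i$ lowers $F_i$ by at least $e_i(x_i)$.

Let $\Lambda$ be the total gain of the improving blocks in the child. In an accepted step, the blocks that get worse have total new error at most $\Lambda$ plus their total old error. Each of them is hit while another block improves. Hence
$$\mathrm E\sum_i\Delta F_i\ge aT-2^b\big(\mathrm E\Lambda+bp\,Ie(x)\big).$$
The mutations that hit only one block show that $\mathrm E\Delta e\ge a\,\mathrm E\Lambda$. So $F(x)=\sum_iF_i(x_i)+2^be(x)/a$ satisfies
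$$\mathrm E\Delta F\ge aT-CIe(x)/n .$$

On $N$ we have $\Delta F=0$. In general, $|\Delta F|$ is at most $C$ times the total old error of the hit blocks. So (2) gives $\mathrm E|\Delta F\,\Delta W|\le C(T+Ie(x)/n)$. Since $\Delta(FW)=W\Delta F+F\Delta W-\Delta F\,\Delta W$,
$$\mathrm E\Delta(FW)\ge(aD-C)T-CIe(x). \tag{11}$$
Put $V_2=\tilde\varphi+C_1FW/n$ with a large constant $C_1$. For large $n$, (10) and (11) give
$$\mathrm E\Delta V_2\ge\lambda\tilde\varphi-CIe(x)/n\ge\lambda V_2-CAV_2/n .$$

*The conclusions.* Fix $\Phi_0$. By (9), $V(\Phi_t)\exp(\lambda t-C_2S_t/n)$ is a supermartingale for both potentials. Let $\mathcal E$ be the event $C_2S_t/n\le\eta\lambda t$. Then
$$\mathrm E[V(\Phi_t);\mathcal E]\le V(\Phi_0)\,e^{-(1-\eta)\lambda t}.$$
By (6) with $\beta=C_2/\eta$, the complement of $\mathcal E$ has probability at most $Ce^{-\lambda t}$. On it we still have $e(\Phi_t)\le e(\Phi_0)$. Averaging over $\Phi_0$ gives
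$$\Pr(\tau>t)\le Cn\,e^{-(1-2\eta)R_1t},\qquad f_{\rm opt}-f_t\le C\,e^{-(1-2\eta)R_1t}(f_{\rm opt}-f_0). \tag{12}$$

Recall that $R_\infty\le R_1=O(1/n)$. The first bound and Gelfand's formula give $R_\infty\ge(1-3\eta)R_1$. The second bound and $R(t)\ge0$ give $R(t)\ge(1-3\eta)R_1-C/t$. Summing the minimum of the first bound and $1$ gives
$$\|\mathbf m\|_\infty\le\frac{\ln n+C}{(1-2\eta)R_1}.$$
Since $\eta$ is arbitrary, all three conclusions follow. ∎

The bounds on $R(t)$ and on the hitting time are both attained when the blocks are identical.

**Theorem 3.** Fix a function $g$ on $\{0,1\}^b$ with a unique maximum. Let $f(x)=\sum_{i=1}^{n/b}g(x_i)$, and choose $\Phi_0$ uniformly at random.

1. $\mathrm E\tau=(1+o(1))\ln n/R_\infty$.
2. For every fixed $\eta>0$ and all $t\ge1$, $|R(t)-R_\infty|\le\eta R_\infty+C/t$. Here $C$ may also depend on $g$.

*Proof.* By Theorem 2, it remains to bound $\mathrm E\tau$ from below and $R(t)$ from above. Let $\eta\le1/2$, and now put $\lambda=R_1/(1-\eta)$.

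Take an eigenvector $v\ge0$ of $\mathbf Q_1$ for the eigenvalue $1-R_1$. After averaging over permutations of the blocks, it depends only on the state $u$ of the defective block. Normalize it by $\max v=1$. The matrix $\mathbf Q_1$ is symmetric and $(\mathbf I-\mathbf Q_1)\mathbf 1\ge a\iota$. So multiplying $(\mathbf I-\mathbf Q_1)v=R_1v$ by $\mathbf 1^T$ and by $v^T$ gives, for each block,
$$\sum_u\iota_i(u)v(u)\le CR_1,\qquad v^T\mathbf L_iv\le CR_1. \tag{13}$$

Since $v$ takes fewer than $2^b$ values, there is $\theta\in\{\eta,\eta^2,\dots,\eta^{2^b}\}$ such that no value lies in $(\theta,\theta/\eta)$. Put $\varphi=\max\{v-\theta,0\}$. A marked defect $y$ has $\varphi(y)\ge(1-\eta)v(y)\ge\theta$, and $\iota(y)\le CR_1$ by (13). It also satisfies
$$d(y)\le\varphi(y)-(\mathbf Q_1\varphi)(y)\le\varphi(y)-(\mathbf Q_1v)(y)+\theta=R_1v(y)\le\lambda\varphi(y).$$
An unmarked defect has $d(y)=0$.

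A string $x$ has at most $\varphi(x)/\theta$ marked blocks. Moreover $|\delta|\le Z$, and $\delta=0$ unless a marked block is hit. Apply Lemma 3 with $\omega$ the indicator of the marked defects, and recall $R_1=\Theta(q^r)$. This gives the first of the bounds
$$\mathrm E\delta\le(\lambda+CA/n)\,\varphi(x),\qquad \mathrm E\delta^2\le C(R_1+A/n)\,\varphi(x). \tag{14}$$
The second follows from (2) outside $N$. On $N$ it follows from (4) and (13), because truncation does not increase $v^T\mathbf L_iv$.

1) Let $B\ge1$ and $z=\varphi(x)+B$. Since $\varphi(x')+B\ge z-\delta\ge B$,
$$\Delta\ln(\varphi+B)\le\frac\delta{z-\delta}\le\frac\delta z+\frac{\delta^2}{zB}.$$
For a large constant $B$, (14) bounds the mean of this by $\lambda+\eta R_1+CA/n$. Summing over $t<\tau$ and using (6),
$$\mathrm E\ln\big(1+\varphi(\Phi_0)/B\big)\le(\lambda+\eta R_1)\,\mathrm E\tau+C .$$
The blocks of $\Phi_0$ are marked independently, each with probability at least $2^{-b}$. By Chebyshev's inequality, $\varphi(\Phi_0)\ge n/C$ with probability $1-O(1/n)$. So the left side is at least $\ln n-C$. Since $\eta$ is arbitrary and $R_1=(1+o(1))R_\infty$, the first conclusion follows.

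2) Since $\lambda+CA/n=O(1/n)$, (14) gives
$$\mathrm E\varphi(x')\ge\exp\big(-(1+\eta)\lambda-C_3A/n\big)\varphi(x)$$
for a constant $C_3$. Let $Y=\varphi(\Phi_t)/n\in[0,1]$. Iteration, Hölder's inequality and (6) give
$$e^{-(1+\eta)\lambda t}/C\le\mathrm E\big[Ye^{C_3S_t/n}\big]\le C(\mathrm EY)^{1-\eta}.$$
For fixed $g$ we have $(f_{\rm opt}-f_t)/(f_{\rm opt}-f_0)\ge\mathrm EY/C$. Hence $R(t)\le\frac{1+\eta}{1-\eta}\lambda+C/t$, and the second conclusion follows after rescaling $\eta$. ∎

For these functions, $\mathrm E\tau=(1+o(1))\ln n/R(t)$ whenever $tR_\infty\to\infty$. The mean fitness after a vanishing fraction of the run thus determines the hitting time, including its leading constant.

## V. Connections

Theorem 2 contains Witt's upper bound for linear functions, and shows that linearity within the blocks is not needed.

**Corollary 1.** Let $f$ be separable with a unique optimum. Suppose that every non-optimal state of every block has a strictly better Hamming neighbor. Then under uniform initialization
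$$\mathrm E\tau=(1+o(1))\frac{e^c}c\,n\ln n .$$

*Proof.* The row sums of $\mathbf Q_1$ are at most $1-aq$. So $R_1\ge aq$, and Theorem 2 gives the upper bound. The lower bound holds for every function with a unique optimum [7, Theorems 3 and 6 of the arXiv version]. ∎

Plateaus and local optima change the rate. A *royal road* block has $g(1^b)=1$ and $g(u)=0$ otherwise. A *trap* block has $g(1^b)=b$ and $g(u)=b-1-|u|$ otherwise, where $|u|$ counts the ones.

**Corollary 2.** Let $\zeta_b$ be the largest adjacency eigenvalue of the $b$-cube with one vertex deleted. Under uniform initialization,

1. on the royal road function, $\displaystyle \mathrm E\tau=(1+o(1))\frac{e^c}{c\,(b-\zeta_b)}\,n\ln n$;
2. on the concatenated trap function, $\mathrm E\tau=(1+o(1))\,e^c(n/c)^b\ln n$.

*Proof.* By Theorems 2 and 3, it suffices to calculate $R_1$.

1) A non-negative eigenvector for $1-R_1$ may be taken invariant under permutations of the blocks and of the bits within them. Such vectors form a $b$-dimensional space, on which
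$$\big((\mathbf I-\mathbf Q_1)v\big)(u)=a\Big[(\mathbf L_iv)(u)+\nu(u)v(u)+(k-1)\nu(u)\sum_{w\ne1^b}\nu(w)\big(v(u)-v(w)\big)\Big].$$
In the last sum, a term vanishes if both $u$ and $w$ are neighbors of $1^b$. The other terms contribute $O(kq^3)\|v\|_\infty$. So the operator equals $aq(b\mathbf I-\mathbf A)+O(q^2)$, where $\mathbf A$ is the adjacency matrix of the cube without $1^b$. Hence $R_1=(1+o(1))aq(b-\zeta_b)$.

2) On the level with error $1$, every row sum of $\mathbf Q_1$ equals $1-aq^b$. All other row sums are at most $1-aq$. So $R_1=aq^b$. ∎

For example, $\zeta_2=\sqrt2$ and $\zeta_3=\sqrt7$. With $b=2$ and $c=1$, the royal road function takes about $4.64\,n\ln n$ generations.

Disjointness of the blocks cannot be dropped, even for terms on two bits. For $x=(s_1,\dots,s_n)$ and $s_0=1$, let
$$f(x)=-\sum_{i=1}^n\Big(2-\frac in\Big)\mathbb 1\{s_i\ne s_{i-1}\}.$$
Flipping the first zero always increases $f$. Since $\mathbf Q$ is block triangular with respect to fitness, $R_\infty\ge aq$.

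Any two mismatches cost more than any single one. So from $0^n$ the EA visits only strings $1^l0^{n-l}$, and $l$ grows by $j$ with probability at most $p^j$. Its mean increase per generation is at most $p/(1-p)^2$, so the expected hitting time is at least $n(1-p)^2/p$. Thus $R_\infty\|\mathbf m\|_\infty=\Omega(n)$. Viewed as one block of length $n$, the same function shows that some restriction on the block length is also needed.

## VI. Conclusions

This paper proves a converse of inequality (1) for the (1+1) EA on separable functions with bounded blocks. With a unique optimum, the expected hitting time exceeds $1/R_\infty$ by a factor of at most $(1+o(1))\ln n$, whatever the weights, plateaus and local optima are. Every concatenation of identical blocks attains this factor. The rate itself can be calculated asymptotically from a symmetric matrix of linear order.

With several optima, Theorem 1 gives the factor $O(\ln n)$, but its best constant is not determined here. Blocks whose length grows with $n$ also remain to be studied.
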